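# A Short Proof of the Equivalence between Short-term Recurrence and Full-memory Anderson Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term recurrence Anderson mixing (ST-AM) keeps two pairs of vectors, yet Wei, Bao and Liu proved that on a strongly convex quadratic it reproduces Anderson mixing with unlimited memory. Existing proofs first develop the theory of the full-memory method and then justify two separate truncations. We prove the whole theorem, including the absence of breakdown, by one short induction on ST-AM itself. The argument rests on two cancellations: the orthogonalization removes the preceding projection step, and the next projection removes the mixing step. No result about full-memory Anderson mixing or Krylov solvers is used. We also give a short proof of the companion theorem on local convergence for nonlinear problems, with a sharper bound and explicit constants.

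## 1 Introduction

Anderson mixing (AM) (Anderson, 1965) speeds up an iteration $x_{k+1}=g(x_k)$ by fitting the current residual with earlier residual differences. On linear problems, AM with its entire history recovers the GMRES iterates (Saad & Schultz, 1986) unless they stagnate (Walker & Ni, 2011). The price is a memory requirement that grows at every step.

Wei et al. (2022) showed that this price can be avoided for symmetric positive definite (SPD) systems. Their ST-AM method orthogonalizes each new residual difference against only two stored vectors. Their main theorem says that this never breaks down, generates an orthonormal basis of the full history, and attains the minimal residual over the Krylov subspace. Their second theorem gives local linear convergence of a modified method, MST-AM, for nonlinear contractions.

Both theorems become easier once the right quantity is tracked. The contributions of this paper are the following.

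1. We prove the main theorem by following a single vector, the change in the residual caused by the mixing step. This vector lies in the span of the two vectors stored at the next iteration, so the next projection deletes it. The equivalence with full-memory AM follows in a few lines.

2. We prove the nonlinear theorem by following a single number, the relative error of the stored pairs in the secant equation at the fixed point. The resulting remainder contains the current residual as a factor, which gives Q-linear convergence directly.

## 2 Related Work

The original proof (Wei et al., 2022, Appendix C.1) begins with two propositions on full-memory AM. It continues with a four-part induction, which includes an argument by contradiction against breakdown and two separate verifications that discarded vectors are not needed, one for the orthogonalization and one for the projection. The closest later treatments are Wei et al. (2023, Propositions 3.1, 4.1 and 6.1), who also cover Type-I AM, and Tang et al. (2024, Lemma 2.1 to Corollary 2.6), who allow indefinite matrices but assume that no breakdown occurs; see also Saad (2025). Both analyze the untruncated method, identify it with GMRES, and then show that two families of coefficients vanish. Our proof omits the untruncated method altogether and obtains the second truncation from the first by a cancellation.

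The way symmetry and positivity enter our proof is classical in the theory of conjugate gradients and conjugate residuals (Hestenes & Stiefel, 1952; Saad, 2003). The proofs above use the same facts, as well as the elementary identities (10) below. Regarding the intermediate residuals as the state of the iteration is also the viewpoint of the CROP algorithm; see Wan & Międlar (2024).

For nonlinear problems, linearization at the fixed point is used by Toth & Kelley (2015) and Wei et al. (2023), and the gain factor $\theta_k$ below comes from Evans et al. (2020). Propagating secant errors through an orthogonalization under an angle condition goes back to Gay & Schnabel (1978); Rohwedder & Schneider (2011) applied this to the DIIS form of AM. Remainders proportional to the current residual were obtained for standard AM by Pollock & Rebholz (2021). Our second proof adapts these ideas to MST-AM, in place of the expansion with Jacobians at several moving points in Wei et al. (2022, Appendix C.2).

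## 3 Methodology

This section defines the methods and states the results. Throughout, $\|\cdot\|$ is the Euclidean norm, $r_k=g(x_k)-x_k$, $\Delta x_k=x_{k+1}-x_k$, $\Delta r_k=r_{k+1}-r_k$, and $\dagger$ denotes the Moore–Penrose inverse.

### 3.1 Anderson mixing

Given history matrices $P,Q$ and a parameter $\beta_k>0$, an update consists of a projection step and a mixing step:

$$
\Gamma_k=Q^\dagger r_k,\quad \bar x_k=x_k-P\Gamma_k,\quad \bar r_k=r_k-Q\Gamma_k;\qquad x_{k+1}=\bar x_k+\beta_k\bar r_k. \tag{1}
$$

Full-memory AM takes $P=X_k:=(\Delta x_0,\dots,\Delta x_{k-1})$ and $Q=R_k:=(\Delta r_0,\dots,\Delta r_{k-1})$, both empty for $k=0$. The next two methods differ from it only in the choice of $P$ and $Q$.

### 3.2 The basic short-term recurrence Anderson mixing

Let $A\in\mathbb R^{d\times d}$ be SPD, and consider

$$
\min_{x\in\mathbb R^d}\ \tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x,\qquad\text{with } r_k=b-Ax_k. \tag{2}
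$$

The basic ST-AM starts from $p_{-1}=p_0=q_{-1}=q_0=0$ and performs (1) with $P_k=(p_{k-1},p_k)$ and $Q_k=(q_{k-1},q_k)$. It stops if $\bar r_k=0$. Otherwise it forms

$$
\tilde q_{k+1}=\Delta r_k-Q_kQ_k^{\mathrm T}\Delta r_k,\qquad
q_{k+1}=\frac{\tilde q_{k+1}}{\|\tilde q_{k+1}\|},\qquad
p_{k+1}=\frac{\Delta x_k-P_kQ_k^{\mathrm T}\Delta r_k}{\|\tilde q_{k+1}\|}. \tag{3}
$$

By construction the nonzero columns of $Q_k$ are orthonormal. Hence $Q_k^\dagger=Q_k^{\mathrm T}$, and $\Pi_k:=I-Q_kQ_k^{\mathrm T}$ is the orthogonal projector with kernel $\operatorname{span}\{q_{k-1},q_k\}$. In this notation,

$$
\bar r_k=\Pi_kr_k,\qquad \tilde q_{k+1}=\Pi_k(r_{k+1}-r_k). \tag{4}
$$

Write $\bar P_k=(p_1,\dots,p_k)$, $\bar Q_k=(q_1,\dots,q_k)$ and $\mathcal K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}$. Let $X_k,R_k$ be formed from the ST-AM iterates.

**Theorem 1** (Wei et al., 2022, Theorem 1). *Apply the basic ST-AM to (2). At every iteration $k\ge1$ that is reached, that is, whenever $\bar r_0,\dots,\bar r_{k-1}\neq0$:*

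*(i) $\tilde q_k\ne0$, $\ \operatorname{range}(\bar P_k)=\operatorname{range}(X_k)=\mathcal K_k$, and $\operatorname{range}(\bar Q_k)=\operatorname{range}(R_k)=A\mathcal K_k$;*

*(ii) $\bar Q_k=-A\bar P_k$ and $\bar Q_k^{\mathrm T}\bar Q_k=I_k$;*

*(iii) $\bar r_k\perp\operatorname{range}(\bar Q_k)$ and $\bar x_k=x_0+\arg\min_{z\in\mathcal K_k}\|r_0-Az\|$.*

*If $\bar r_k=0$ for some $k\ge0$, then $x_{k+1}=A^{-1}b$.*

Appendix A.1 contains the proof. The idea is to write $r_{k+1}=\bar r_k+w_k$, where $w_k=-\beta_kA\bar r_k$ is the effect of the mixing step. Since $\Pi_k$ does not distinguish $r_k$ from $\bar r_k$, we have $\tilde q_{k+1}=\Pi_kw_k$. Symmetry of $A$ then places $w_k$ in $\operatorname{span}\{q_k,q_{k+1}\}$, which is the kernel of the next projector.

**Corollary 1.** *With the same $x_0$ and $\{\beta_k\}$, the basic ST-AM and full-memory AM produce the same $\bar x_k$ and $x_{k+1}$ up to termination, and $x_{k+1}=A^{-1}b$ for some $k\le d$. If the spectrum of $A$ lies in $[\mu,L]$ with $\mu>0$, then for $k\ge1$,*

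$$
\|\bar r_k\|\le2\sigma^k\|r_0\|,\qquad \sigma=\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}.
$$

**Remark 1.** *The two cancellations reduce ST-AM to equations (11) and (12) below. Up to the scaling of $q_k$, these are the recurrences of the conjugate residual method. This identification is an outcome of the proof, and no property of that method is assumed.*

### 3.3 The modified short-term recurrence Anderson mixing

For a nonlinear map $g$, fix $c_p>0$, $c_q\in(0,1)$ and a restart period $m\ge1$, and put $m_k=k\bmod m$. MST-AM performs (1) with matrices $P_k,Q_k\in\mathbb R^{d\times2}$ defined as follows. If $m_k=0$, both are zero. Otherwise the method computes

$$
\zeta_k=Q_{k-1}^\dagger\Delta r_{k-1},\qquad p=\Delta x_{k-1}-P_{k-1}\zeta_k,\qquad q=\Delta r_{k-1}-Q_{k-1}\zeta_k, \tag{5}
$$

and tests whether

$$
\|P_{k-1}\zeta_k\|\le c_p\|\Delta x_{k-1}\|\quad\text{and}\quad\|Q_{k-1}\zeta_k\|\le c_q\|\Delta r_{k-1}\|. \tag{6}
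$$

If so, the older stored pair is dropped and $(p,q)$ is appended. If not, the matrices stay unchanged. Because $q\perp\operatorname{range}(Q_{k-1})$, the two columns of $Q_k$ are always orthogonal.

**Theorem 2** (explicit form of Wei et al., 2022, Theorem 2). *Let $g(x^*)=x^*$. On $\mathcal B(\rho)=\{x:\|x-x^*\|<\rho\}$, let $g$ be $\kappa$-Lipschitz with $\kappa\in(0,1)$ and have a $\hat\kappa$-Lipschitz Jacobian $g'$. Suppose $\lambda_k:=|1-\beta_k|+\kappa\beta_k\le\kappa_0<1$ for all $k$. Set $\tau=3/(1-c_q)$ and $C=(2\tau^{m-1}+6)/(1-\kappa)^2$. Let $x_0\in\mathcal B(\rho)$ be so close to $x^*$ that*

$$
3\|r_0\|<(1-\kappa)\rho,\qquad \kappa_1:=\kappa_0+C\hat\kappa\|r_0\|<1. \tag{7}
$$

*Then the MST-AM iterates remain in $\mathcal B(\rho)$ and satisfy*

$$
\|r_{k+1}\|\le\lambda_k\|\bar r_k\|+C\hat\kappa\|r_{k-m_k}\|\,\|r_k\|\le\kappa_1\|r_k\|. \tag{8}
$$

*In particular, with $\theta_k=\|\bar r_k\|/\|r_k\|\le1$ (and $\theta_k=0$ if $r_k=0$),*

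$$
\|r_{k+1}\|\le\theta_k\lambda_k\|r_k\|+C\hat\kappa\sum_{j=0}^{m_k}\|r_{k-j}\|^2. \tag{9}
$$

*The convergence is Q-linear for the residuals and R-linear for the errors, with $\|x_k-x^*\|\le\kappa_1^k\|r_0\|/(1-\kappa)$.*

Appendix A.2 contains the proof.

**Remark 2.** *Inequality (9) is the bound stated by Wei et al. (2022). On its own it does not control $\|r_{k+1}\|/\|r_k\|$, because an earlier $\|r_{k-j}\|^2$ may exceed $\|r_k\|$. The product in (8) provides that control. The constant $C$ is independent of $c_p$, since the first test in (6) is never used. It depends on $m$, as do the implicit constants of the original proof, which grow at each inductive step between restarts.*

## 4 Conclusion

On an SPD system, each mixing step of ST-AM supplies one new basis vector and is then erased by the next projection. This gives a direct proof of the main theorem of Wei et al. (2022), with the full-memory theory as a consequence. For nonlinear maps the relation $Q_k=-AP_k$ holds only approximately, and a scalar recursion for its error suffices for their local convergence theorem. Their results on the regularized stochastic method rest on a different argument and are not treated here.

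## A Proofs

### A.1 The basic ST-AM for strongly convex quadratics

Put $W_k=A\mathcal K_k$, with $W_k=\{0\}$ for $k\le0$.

***Proof of Theorem 1.*** Since $\Delta r_j=-A\Delta x_j$, every pair produced by (3) inherits the relation $q_j=-Ap_j$ from its predecessors. Therefore

$$
\bar r_k=b-A\bar x_k,\qquad r_{k+1}=\bar r_k+w_k,\quad\text{where } w_k:=-\beta_kA\bar r_k. \tag{10}
$$

We show by induction:

> $(H_k)$ For each $j\le k$, the vectors $q_1,\dots,q_j$ form an orthonormal basis of $W_j$. Moreover, $\bar r_k\in r_0+W_k$ and $\bar r_k\perp W_k$.

The case $k=0$ holds because $\bar r_0=r_0$. Assume $(H_k)$ and $\bar r_k\ne0$. Then

- $w_k\in W_{k+1}$, because $\bar r_k\in r_0+W_k\subseteq\mathcal K_{k+1}$;
- $w_k\notin W_k$, because $\bar r_k\perp W_k$ while $\bar r_k^{\mathrm T}A\bar r_k>0$;
- $w_k\perp W_{k-1}$, because $A$ is symmetric and $\bar r_k\perp W_k\supseteq AW_{k-1}$.

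*First cancellation.* By (4), $\Pi_kr_k=\Pi_k\bar r_k$. Since also $q_{k-1}\in W_{k-1}$,

$$
\tilde q_{k+1}=\Pi_k(\bar r_k+w_k-r_k)=\Pi_kw_k=w_k-(q_k^{\mathrm T}w_k)\,q_k. \tag{11}
$$

As $w_k\perp W_{k-1}$, this is the component of $w_k$ orthogonal to all of $W_k$. By the first two properties of $w_k$, it is a nonzero vector of $W_{k+1}$. That space has dimension at most $k+1$, so $q_1,\dots,q_{k+1}$ is an orthonormal basis of it.

*Second cancellation.* By (11), $w_k\in\operatorname{span}\{q_k,q_{k+1}\}=\ker\Pi_{k+1}$. Since also $\bar r_k\perp q_k$,

$$
\bar r_{k+1}=\Pi_{k+1}(\bar r_k+w_k)=\Pi_{k+1}\bar r_k=\bar r_k-(q_{k+1}^{\mathrm T}\bar r_k)\,q_{k+1}. \tag{12}
$$

This vector lies in $r_0+W_{k+1}$ and is orthogonal to both $W_k$ and $q_{k+1}$. Thus $(H_{k+1})$ holds.

The assertions can now be read off. The induction gives $\tilde q_k\ne0$. Together with $\bar Q_k=-A\bar P_k$, it gives (ii) and the ranges of $\bar Q_k$ and $\bar P_k$. By (3), $X_k=\bar P_kS$ for a triangular matrix $S$ with nonzero diagonal entries $\|\tilde q_j\|$. With $R_k=-AX_k$, this completes (i). By $(H_k)$, the vector $\bar r_k=r_0-A(\bar x_k-x_0)$ is the unique shortest element of $r_0+A\mathcal K_k$, which gives (iii) because $A$ is invertible. Finally, $\bar r_k=0$ implies $r_{k+1}=0$ by (10). $\square$

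***Proof of Corollary 1.*** Suppose the two methods share $x_0,\dots,x_k$. By (i), the intermediate residual of full-memory AM is the component of $r_k$ orthogonal to $W_k$. So is that of ST-AM, since $r_k-\bar r_k\in W_k$ and $\bar r_k\perp W_k$. Both methods satisfy $\bar r_k=b-A\bar x_k$, so they share $\bar x_k$ and hence $x_{k+1}$.

If $\bar r_0,\dots,\bar r_d$ were all nonzero, (ii) would give $d+1$ orthonormal vectors in $\mathbb R^d$. This proves termination.

By (iii), $\|\bar r_k\|\le\|\phi(A)r_0\|\le\max_{[\mu,L]}|\phi|\cdot\|r_0\|$ for every polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$. If $L=\mu$, take $\phi(t)=1-t/L$. Otherwise make the usual choice

$$
\phi(t)=T_k\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/\,T_k\Big(\frac{L+\mu}{L-\mu}\Big),
$$

where $T_k$ is the Chebyshev polynomial. The numerator has modulus at most $1$ on $[\mu,L]$, and the denominator equals $(\sigma^k+\sigma^{-k})/2$. $\square$

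### A.2 The modified ST-AM for nonlinear contractions

Now set $A=I-g'(x^*)$ and $\nu=1-\kappa$, and define

$$
e_j=\Delta r_j+A\Delta x_j,\qquad E_j=Q_j+AP_j.
$$

Both vanish when $g$ is affine. The proof uses one estimate of $E_k$, given afterwards as Lemma 1.

***Proof of Theorem 2.*** Since $\|g'(x^*)\|\le\kappa$, we have $\|Av\|\ge\nu\|v\|$ for all $v$, and $\|I-\beta_kA\|\le\lambda_k$. For iterates in $\mathcal B(\rho)$, contractivity gives

$$
\|x_j-x^*\|\le\|r_j\|/\nu,\qquad\|\Delta x_j\|\le\|\Delta r_j\|/\nu, \tag{13}
$$

and the formula $e_j=\int_0^1\big(g'(x_j+t\Delta x_j)-g'(x^*)\big)\Delta x_j\,dt$ gives

$$
\|e_j\|\le\hat\kappa\max\{\|x_j-x^*\|,\|x_{j+1}-x^*\|\}\,\|\Delta x_j\|. \tag{14}
$$

Assume inductively that $x_0,\dots,x_k\in\mathcal B(\rho)$ and $\|r_0\|\ge\dots\ge\|r_k\|$. Put $s=k-m_k$ and $\delta=\hat\kappa\|r_s\|/\nu^2$. By (13) and (14), $\|e_j\|\le\delta\|\Delta r_j\|$ for $s\le j<k$, so Lemma 1 applies.

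From (1),

$$
u:=r_k-A\Delta x_k=(I-\beta_kA)\bar r_k+E_k\Gamma_k.
$$

The vectors $\bar r_k$ and $Q_k\Gamma_k$ are orthogonal projections of $r_k$, so neither is longer than $r_k$. Lemma 1 and (7) then yield

$$
\|u\|\le\lambda_k\|\bar r_k\|+2\tau^{m-1}\delta\|r_k\|\le\|r_k\|.
$$

Consequently $\|\Delta x_k\|\le\|r_k-u\|/\nu\le2\|r_k\|/\nu$, and $\|x_{k+1}-x^*\|\le3\|r_k\|/\nu<\rho$. We may therefore use (14) with $j=k$, which gives $\|e_k\|\le6\hat\kappa\|r_k\|^2/\nu^2\le6\delta\|r_k\|$. Since $r_{k+1}=u+e_k$,

$$
\|r_{k+1}\|\le\lambda_k\|\bar r_k\|+(2\tau^{m-1}+6)\,\delta\|r_k\|\le\kappa_1\|r_k\|.
$$

This is (8), and it closes the induction. Inequality (9) follows from $\|r_k\|\le\|r_{k-m_k}\|$, and the error bound follows from (13). $\square$

**Lemma 1.** *Let $s=k-m_k$ and $\delta\ge0$. If $\|e_j\|\le\delta\|\Delta r_j\|$ for $s\le j<k$, then $\|E_k\gamma\|\le2\tau^{m_k}\delta\|Q_k\gamma\|$ for every $\gamma\in\mathbb R^2$.*

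*Proof.* Call a pair $(p,q)$ *$\epsilon$-accurate* if $\|q+Ap\|\le\epsilon\|q\|$. If both pairs stored at iteration $j$ are $\epsilon$-accurate, then

$$
\|E_j\gamma\|\le2\epsilon\|Q_j\gamma\|\quad\text{for all }\gamma\in\mathbb R^2, \tag{15}
$$

because $Q_j\gamma$ is a sum of two orthogonal terms, neither longer than the sum. It thus suffices to show that, for $s\le j\le k$, the pairs stored at iteration $j$ are $\tau^{j-s}\delta$-accurate.

At $j=s$ they are zero. Suppose the claim holds at some $j<k$, and put $\epsilon=\tau^{j-s}\delta\ge\delta$. Retained pairs remain $\epsilon$-accurate. A newly accepted pair $(p,q)$ has $\|q\|\ge(1-c_q)\|\Delta r_j\|$ by (6). Hence (5), (6) and (15) give

$$
\|q+Ap\|=\|e_j-E_j\zeta_{j+1}\|\le(\delta+2c_q\epsilon)\|\Delta r_j\|\le\frac{3\epsilon}{1-c_q}\|q\|=\tau\epsilon\|q\|,
$$

which is the claim at $j+1$. $\square$
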